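# Learning Every Center of a Mixture: The Exact Separation and the Unavoidable Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the separation and error guarantees of Raghunathan, Krishnaswamy and Jain for streaming $k$-means can be improved. The data come from an equal-weight mixture of $k$ unknown $\sigma$-sub-Gaussian distributions on $\mathbb R^d$ with means at least $C\sigma$ apart, and every mean must be estimated. We show that this problem has a sharp threshold at $C=\sqrt{8\ln k}$.

Below the threshold, no amount of data determines the means. Even for spherical Gaussians, every algorithm needs $dk^{1+\Omega(1)}$ samples, and streaming $k$-means drifts away when started at the true means. Above the threshold, a new exhaustive-search initialization followed by streaming $k$-means finds every mean from $\tilde O(dk)$ samples. Its limiting error is $O(kCe^{-C^2/8}\sigma)$, and we prove that no estimator can improve this by more than a constant factor.

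Solving the $k$-means problem exactly is strictly worse: the threshold for the global optimum is $\sqrt{16\ln k}$.

## 1 Introduction

The streaming $k$-means heuristic stores $k$ centers and moves the nearest one a little towards each arriving point. It is cheap, and it uses no information about the shape of the clusters.

Raghunathan, Krishnaswamy and Jain [1] analyzed it on mixtures of spherical Gaussians. Given good seeds, separation $C=\Omega(\sqrt{\log k})$ and $N=\tilde\Omega(d^3k^3)$ samples, they bound the total squared error by a bias term, a variance term and an *approximation error* $O(k^3(C^2+k)e^{-C^2/8}\sigma^2)$. The last term does not vanish as $N$ grows, which they attribute to the algorithm being agnostic to the distribution. This raises two questions. How much separation is really needed? And what error must an agnostic algorithm pay?

**Our Results.** We answer both questions, taking "agnostic" to mean valid for all sub-Gaussian components.

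* **The separation is $\sqrt{8\ln k}$.** Slightly below this value, two mixtures with very different centers can have the same distribution. Slightly above it, $\tilde O(dk)$ samples locate every center without seeds. For spherical Gaussians, the same constant separates sample complexity $\tilde O(dk)$ from $dk^{1+\Omega(1)}$. It is also the constant at which the streaming guarantee of [1] becomes false.
* **The approximation error is $\Theta(kCe^{-C^2/8}\sigma)$** for the worst center. The lower bound holds for all estimators, and the streaming updates of [1] attain it. In total squared error this gives $O(k^3C^2e^{-C^2/4}\sigma^2)$, with twice the exponent obtained in [1].
* **Exact $k$-means needs separation $\sqrt{16\ln k}$.** Between the two thresholds, the streaming heuristic recovers every center on instances where the global optimum does not.

**Technical Challenges.** A union bound over $k$ neighbors suggests the constant $8$, but union bounds are often loose. Our lower bounds make this one tight by surrounding a single cluster with neighbors in nearly orthogonal directions.

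The harder task is to reach the same constant without seeds. Minimizing the $k$-means cost cannot do it, because a spurious center can sit at distance $C/\sqrt2$ from all the true ones and collect their tails. We show that a *separated family* of spurious centers cannot do so on average. The reason is that the graph of short distances between two separated sets has no large complete bipartite subgraph. The Kővári–Sós–Turán theorem then gives exactly the constant $8$.

**Related Work.** For spherical Gaussians, Regev and Vijayaraghavan [2] identified $\sqrt{\log k}$ as the order of separation needed for polynomial sample size. Kwon and Caramanis [3] obtained $\tilde O(dk)$ samples at a large constant multiple of $\sqrt{\log k}$, with an exponential-time initialization. Related bounds without sharp constants cover exact $k$-means [4] and list decoding of sub-Gaussian means [5]. Lu and Zhou [6] analyze Lloyd's algorithm for sub-Gaussian mixtures at separation polynomial in $k$.

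The closest work on exact constants is by Romanov, Bendory and Ordentlich [7]. They locate the threshold after replacing worst-case centers by random ones and maximum error by average error. For $\ln k\ll d$ their answer is $\sqrt{4\ln k}$. We treat the problem without these two relaxations, and the constant is different. The cutoff of Chen and Yang [8] concerns the labels of all the samples and depends on the sample size.

The bias of $k$-means on Gaussians is studied in [9, 10]. Serov, Balanov and Bendory [10] compute it exactly for two symmetric components, while their bound for general $k$ retains the exponent $C^2/8$ of [1].

We borrow several ideas. The streaming analysis follows the drift and stopped-martingale plan of [1]. Letting the data vote between candidates is in the spirit of the tournaments of Lugosi and Mendelson [11], and our recentering step is a variant of Tukey's median. The packing argument extends the Johnson bound, and counts distances through forbidden bipartite subgraphs as Erdős did for unit distances.

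**Paper Outline.** Section 2 fixes notation and Section 3 states the main results. Section 4 proves the lower bounds. Sections 5 and 6 analyze the streaming updates and the initialization, and Section 7 treats offline $k$-means. Three proofs are deferred to the appendices.

## 2 Setup and Notation

Rescale so that $\sigma=1$. A *mixture* is a list of $k\ge3$ distributions $P_1,\dots,P_k$ on $\mathbb R^d$, with means $\mu_i$, such that
$$\mathbb E_{P_i}e^{\langle\lambda,x-\mu_i\rangle}\le e^{\|\lambda\|^2/2}\qquad\text{for all }\lambda\in\mathbb R^d.$$
The components may have different shapes. The mixture is *spherical* if $P_i=\mathcal N(\mu_i,I)$. We put $S=\sum_iP_i$, so that samples are drawn independently from $S/k$.

For a list $\nu=(\nu_1,\dots,\nu_k)$, let $\operatorname{err}(\nu)=\min_\pi\max_i\|\nu_{\pi(i)}-\mu_i\|$, where $\pi$ ranges over permutations. Let $V_i$ be the Voronoi cell of $\nu_i$, with ties broken by index. Define the cost and the drift by
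$$W(\nu)=\int\min_i\|x-\nu_i\|^2\,dS,\qquad F_i(\nu)=\int_{V_i}(x-\nu_i)\,dS .$$
A *fixed point* of Lloyd's algorithm is a list with every $F_i=0$. Evaluating another list $\nu'$ on the cells of $\nu$ gives
$$W(\nu')\le W(\nu)-2\sum_i\langle F_i(\nu),\nu_i'-\nu_i\rangle+k\sum_i\|\nu_i'-\nu_i\|^2. \tag{1}$$
In particular, every minimizer of $W$ is a fixed point.

Suppose that two points $u,y$ satisfy $\theta:=\frac12(\|y-\mu_j\|-\|u-\mu_j\|)>0$. Their bisector is at distance $(\|y-\mu_j\|^2-\|u-\mu_j\|^2)/(2\|y-u\|)\ge\theta$ from $\mu_j$. Hence
$$P_j\big(\|x-y\|\le\|x-u\|\big)\le e^{-\theta^2/2}. \tag{2}$$

**Center Separation.** The mixture is *$C$-separated* if $C_{ij}:=\|\mu_i-\mu_j\|\ge C$ for $i\ne j$. Throughout, $\epsilon\in(0,\frac12]$ is fixed, $C$ is sufficiently large in terms of $\epsilon$ alone, and
$$q=ke^{-C^2/8}.$$
A quantity is *negligible* if it is at most $e^{-cC^2}$ for some $c=c(\epsilon)>0$. We say that $C$ is *above the threshold* if $\sqrt{8\ln k}\le(1-\epsilon)C$. In that case
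$$q\le ke^{-(1-\epsilon)C^2/8}\le e^{-\epsilon C^2/16}. \tag{3}$$
The letter $K$ denotes a sufficiently large absolute constant. The vectors $e_0,e_1,\dots,f_1,f_2,\dots$ are orthonormal, and $\bar\Phi$ is the standard normal tail.

## 3 Algorithm and Main Results

We begin with the two lower bounds.

**Theorem 1 (Separation).** *Let $C=(1-\epsilon)\sqrt{8\ln k}$ and $d\ge2k$.*

*(a) There are two $C$-separated mixtures with the same distribution such that every estimator, with any number of samples, has error at least $\epsilon C/10$ with probability at least $\frac12$ on one of them.*

*(b) Every estimator that uses at most $dk^{1+\epsilon/3}$ samples has error at least $\epsilon C/40$ with probability at least $0.9$ on some $C$-separated spherical mixture.*

*(c) On some $C$-separated spherical mixture, no fixed point has error at most $\epsilon^2C/1000$. From any seeds, the expected fraction of iterates of StreamKmeans (defined below) with error that small tends to $0$ as $N\to\infty$.*

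*Parts (a) and (b) hold even if the estimator is given seeds of error at most $\epsilon C/10$.*

**Theorem 2 (Approximation Error).** *Let $C$ be above the threshold and $d\ge k$. There are two $C$-separated mixtures with the same distribution such that every estimator has error at least $\sqrt\epsilon\,Cq/1600$ with probability at least $\frac12$ on one of them.*

The matching algorithm uses the updates and step size of [1] unchanged.

> **Algorithm 1: StreamKmeans**$(N,\nu^0)$
>
> Put $\eta=3k\ln(3N)/N$. For $t=1,\dots,N$, read a sample $x_t$ and replace its nearest center $\nu_i$ by $(1-\eta)\nu_i+\eta x_t$. Call the resulting list $\nu^t$.

The initialization compares lists by a vote. A center of a list $b$ is *new to* a list $a$ if it is at distance at least $\epsilon C/10$ from every center of $a$. Let $A(a,b)$ be the set of points $x$ for which some center of $b$ that is new to $a$ is at least as close to $x$ as every center of $a$. A *batch* consists of $M=\lceil Kdk\ln(dk)\rceil$ fresh samples, and $\hat S$ denotes $k$ times the empirical distribution of the current batch.

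> **Algorithm 2: VoteInit**
>
> Start with any list $\nu$ and $m=k$. While $m\ge1$:
>
> 1. Let $\mathcal F$ be the set of $(C-12)$-separated lists that differ from $\nu$ in at most $m$ positions. Stop if $\mathcal F$ is empty.
> 2. *Vote.* Read a batch. Choose $a\in\mathcal F$ minimizing $\max_{b\in\mathcal F}\hat S(A(a,b))$.
> 3. *Recenter.* Read a batch. For each cell $V$ of $a$, replace its center, if possible, by a point $c$ with $\hat S(\{x\in V:\langle u,x-c\rangle>3\})\le\frac13$ for all unit vectors $u$.
> 4. Call the result $\nu$, and replace $m$ by $\lfloor m/2\rfloor$.
>
> Return $\nu$.

**Theorem 3.** *Let $C$ be above the threshold and $N\ge Kk(d+\ln N)\ln N$. On every $C$-separated mixture, VoteInit followed by StreamKmeans satisfies*
$$\operatorname{err}(\nu^N)\le\underbrace{6N^{-3/2}}_{\text{bias}}+\underbrace{O\Big(\sqrt{k(d+\ln N)\ln N/N}\Big)}_{\text{variance}}+\underbrace{6kCe^{-C^2/8}}_{\text{approximation error}}$$
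*with probability at least $1-(dk)^{-10}-N^{-10}$.*

**Time, space, and sample complexity.** VoteInit reads $O(dk\log(dk)\log k)$ samples and must know $\sigma$, $C$ and $\epsilon$. It stores a whole batch and searches exhaustively, so its guarantee is statistical only. The streaming phase takes $O(dk)$ space and $O(dk)$ time per sample.

**Analysis Overview.** Theorem 3 is the combination of the next two statements. Both concern an arbitrary $C$-separated mixture with $C$ above the threshold.

**Theorem 4 (Streaming Update).** *Suppose $r_0=\operatorname{err}(\nu^0)\le\epsilon C/10$ and $N\ge Kk(d+\ln N)\ln N$. With probability at least $1-N^{-10}$,*
$$\operatorname{err}(\nu^N)\le r_0N^{-3/2}+O\big(\sqrt{\eta(d+\ln N)}\big)+6Cq .$$

**Theorem 5 (Initialization).** *With probability at least $1-(dk)^{-10}$, VoteInit returns a list of error at most $6$.*

## 4 Lower Bound Analysis

Each construction has one *hub* component surrounded by many *leaves*.

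### 4.1 Two Mixtures with One Distribution

We move small amounts of tail mass between components without changing $S$. The following lemma certifies that the components remain sub-Gaussian.

**Lemma 1.** *Let $Y$ be a centered random vector with $\|Y\|\le\frac1{10}$ outside an event $E$. Suppose that $\mathbb E[e^{\langle\lambda,Y\rangle}1_E]\le\frac1{10}e^{\|\lambda\|^2/2}$ for all $\lambda$. Then $\mathbb Ee^{\langle\lambda,Y\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda$. The supposition holds if $\|Y\|\le R$ and $\Pr(E)e^{R^2/2}\le\frac1{10}$.*

*Proof.* Put $\ell=\|\lambda\|$ and $g(s)=e^{|s|}-1-|s|$, so that $\mathbb Ee^{\langle\lambda,Y\rangle}\le1+\mathbb Eg(\langle\lambda,Y\rangle)$. For $\ell\ge1$,
$$\mathbb Eg(\langle\lambda,Y\rangle)\le0.2e^{\ell^2/2}+e^{\ell/10}-1\le0.3e^{\ell^2/2}\le e^{\ell^2/2}-1 .$$
For $\ell<1$, the inequality $g(\ell s)\le\ell^2g(s)$ and the case $\ell=1$ give the bound $0.3e^{1/2}\ell^2\le\ell^2/2$. The last assertion follows from $R\ell\le(R^2+\ell^2)/2$. ∎

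Comparing power series also gives, for every vector $x$,
$$\sum_j(\cosh x_j-1)\le\cosh\|x\|-1. \tag{4}$$
In the next two proofs $n=\lfloor(k-1)/2\rfloor\ge k/4$. We build $2n+1$ components, and add a distant point mass if $k$ is even.

*Proof of Theorem 1(a).* Put $\tau=\epsilon C/10$ and $p=1/(2n)$. Let $v$ range over the $2n$ points $\pm Ce_1,\dots,\pm Ce_n$. For each sign $s=\pm1$, define a mixture as follows.

* The hub is uniform on the points $v/2+s\tau e_0$.
* Leaf $v$ has mass $p$ at $v/2-s\tau e_0$ and its remaining mass at $v$.

Each point $v/2\pm\tau e_0$ receives mass $p$ for either sign, so $S$ does not depend on $s$. The hub has mean $s\tau e_0$, and leaf $v$ has mean $v+o(1)$. Both mixtures are therefore $C$-separated.

The two atoms of a leaf are at distance $R$, where
$$R^2/2=(1+\epsilon^2/25)\,C^2/8\le(1-\epsilon)\ln k .$$
So Lemma 1 applies to the leaves. By (4), the moment generating function of the centered hub is at most $1+\frac1n(\cosh(C\|\lambda\|/2)-1)$. This is the moment generating function, at $\|\lambda\|$, of a scalar equal to $\pm C/2$ with probability $p$ each and $0$ otherwise. Lemma 1 applies to that scalar too.

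The hub mean of one mixture is at least $2\tau$ from every mean of the other. Hence no list has error below $\tau$ for both. The origin and the points $v$ are valid seeds for both. ∎

*Proof of Theorem 2.* Put $D=C+1/C$, $\tau=\sqrt\epsilon\,C/4$ and $p=e^{-C^2/8}/100$. For $1\le j\le n$ let
$$v_j^\pm=\tfrac{\sqrt3}2De_j\pm\Big(2\tau e_0+\sqrt{D^2/4-4\tau^2}\,f_j\Big).$$
The triples $(0,v_j^+,v_j^-)$ are equilateral triangles of side $D$ sharing the hub vertex $0$. Any two of the $2n+1$ vertices are at least $D$ apart.

Given a sign $s$, orient each triangle as $0\to v_j^s\to v_j^{-s}\to0$. The component of a vertex places mass $p$ at the midpoint of each outgoing edge, and its remaining mass at the vertex. Every midpoint receives mass $p$, so $S$ does not depend on $s$. Each mean is within $npD/2\le1/(2C)$ of its vertex by (3). Thus both mixtures are $C$-separated.

Lemma 1 with $R=D/2$ covers the leaves. For the hub, write $v_j^s/2=s\tau e_0+u_j$. The $u_j$ are orthogonal to one another and to $e_0$, and $\tau^2+\|u_j\|^2=D^2/4$. Using $e^x\le2\cosh x$, then (4) and Cauchy–Schwarz, we get
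$$\sum_je^{\langle\lambda,v_j^s/2\rangle}\le2ne^{\tau\|\lambda\|}+e^{D\|\lambda\|/2}.$$
Centering costs a factor of at most $e^{\|\lambda\|/(2C)}$. Let $Y$ be a centered hub sample and $E$ the event that a midpoint is drawn. Then
$$e^{-\|\lambda\|^2/2}\,\mathbb E[e^{\langle\lambda,Y\rangle}1_E]\le2np\,e^{(\tau+1)^2/2}+p\,e^{(C/2+1/C)^2/2}.$$
The first term is negligible by (3), since $\tau^2/2=\epsilon C^2/32$. The second is at most $0.02$. So Lemma 1 covers the hub.

The two hub means have $e_0$-coordinates $\pm np\tau$, and all other means are far from them. Hence no list has error below $np\tau\ge\sqrt\epsilon\,Cq/1600$ for both mixtures. ∎

### 4.2 Hiding a Spherical Gaussian

Let $C=(1-\epsilon)\sqrt{8\ln k}$, so that $C^2\ge2\ln k$ and $(1+\epsilon/2)C/2\le(1-\epsilon/2)\sqrt{2\ln k}$. For independent standard normals $z_1,\dots,z_{k-1}$ it follows that
$$\Pr\Big[\max_jz_j<(1+\epsilon/2)\,C/2\Big]\le\exp\big(-k^{1-(1-\epsilon/2)^2-o(1)}\big)\le\exp(-k^{\epsilon/2}). \tag{5}$$
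With leaves at $Ce_j$, this says that some leaf explains a typical hub sample much better than the hub does.

*Proof of Theorem 1(b).* Place the leaves at $Ce_1,\dots,Ce_{k-1}$. Place the hub at a point $u$ orthogonal to them with $\|u\|\le\epsilon C/10$, and let $Q_u$ be the law of one sample. The leaves and the origin are valid seeds for every $u$.

For $z\sim\mathcal N(0,I)$, the variable $\langle u,z\rangle$ is independent of $z_1,\dots,z_{k-1}$. By (5),
$$\chi^2(Q_u\|Q_0)=\frac1k\,\mathbb E\,\frac{(e^{\langle u,z\rangle-\|u\|^2/2}-1)^2}{1+\sum_je^{Cz_j-C^2/2}}\le\frac{e^{\|u\|^2}}k\cdot2e^{-\epsilon C^2/4}\le2k^{-1-0.49\epsilon}.$$
The ball of allowed hubs has dimension at least $d/2$. By comparing volumes, it contains at least $2^{d/2}$ points that are pairwise at least $\epsilon C/20$ apart. Choose $u$ uniformly among them.

A list of error below $\epsilon C/40$ determines $u$. Since $\mathrm{KL}\le\chi^2$, Fano's inequality bounds the probability of producing such a list by
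$$\frac{2Nk^{-1-0.49\epsilon}+\ln2}{(d/2)\ln2},$$
which is $o(1)$ for $N\le dk^{1+\epsilon/3}$. ∎

For Theorem 1(c), we shift all the leaves slightly in a common direction. The mass of the hub's cell then lies far out in the opposite direction and pulls its center away. Appendix A gives the proof.

## 5 Streaming Update Analysis

### 5.1 Drift in a Single Iteration

Write $F_i(\nu)=\mu_i-\nu_i+B_i(\nu)$, so that $B_i$ collects the effect of misassigned points.

**Lemma 2.** *If $C$ is above the threshold and $r=\max_i\|\nu_i-\mu_i\|\le\epsilon C/4$, then $\|B_i(\nu)\|\le r/4+4Cq$ for all $i$.*

*Proof.* We have
$$B_i=\sum_{j\ne i}\Big[\int_{V_i}(x-\nu_i)\,dP_j-\int_{V_j}(x-\nu_i)\,dP_i\Big].$$
Put $\theta=C_{ij}/2-r\ge1$. By (2), both $P_j(V_i)$ and $P_i(V_j)$ are at most $e^{-\theta^2/2}$.

By Jensen's inequality, conditioning a component on an event of probability $p$ moves its mean by at most $\sqrt{2\ln(1/p)}$. Moreover $p\sqrt{2\ln(1/p)}\le\theta e^{-\theta^2/2}$ whenever $p\le e^{-\theta^2/2}$. So the $j$th bracket has norm at most
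$$\big[(\theta+C_{ij}+r)+(\theta+r)\big]e^{-\theta^2/2}=2C_{ij}e^{-\theta^2/2}.$$
This decreases in $C_{ij}$, which gives $\|B_i\|\le2kCe^{-(C/2-r)^2/2}$. If $r\le1/C$, this is at most $4Cq$. Otherwise it is at most $1/(4C)\le r/4$ by (3). ∎

### 5.2 Staying Close to the True Centers

Label the seeds by their optimal matching to the means. Put
$$h=\eta/k,\qquad r_t=\max_i\|\nu_i^t-\mu_i\|,\qquad\rho_t=(1-h/2)^tr_0 .$$
Let $T$ be the first time at which $r_t>2\rho_t+1$. Lemma 2 applies at all earlier times. The update can be written as
$$\nu_i^t-\mu_i=(1-h)(\nu_i^{t-1}-\mu_i)+hB_i(\nu^{t-1})+\eta\xi_i^t, \tag{6}$$
where $\xi_i^t=1[x_t\in V_i](x_t-\nu_i^{t-1})-F_i(\nu^{t-1})/k$ is a martingale difference. Appendix B proves the following bound on the noise.

**Lemma 3.** *Under the hypotheses of Theorem 4 there is $\gamma=O(\sqrt{\eta(d+\ln N)})$, with $\gamma\le\frac1{10}$, such that with probability at least $1-N^{-10}$,*
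$$\Big\|\eta\sum_{s\le\min(t,T)}(1-h)^{t-s}\xi_i^s\Big\|\le\gamma(1+\rho_t)\qquad\text{for all }i\text{ and all }t\le N.$$

*Proof of Theorem 4.* Work on the event of Lemma 3. Define $u_0=r_0$ and $u_{t+1}=(1-h)u_t+h(r_t/4+4Cq)$. Unrolling (6) gives $r_t\le u_t+\gamma(1+\rho_t)$ for $t\le\min(T,N)$.

We claim that $u_t\le\rho_t+6Cq+\gamma$ at these times. This holds at $t=0$. If it holds at time $t$, then
$$r_t\le2\rho_t+6Cq+2\gamma. \tag{7}$$
Hence $r_t/4+4Cq\le\rho_t/2+6Cq+\gamma$, which gives the claim at time $t+1$.

Since $6Cq+2\gamma<1$, inequality (7) forces $T>N$. The theorem is (7) at $t=N$, because $\rho_N\le r_0(3N)^{-3/2}$. ∎

## 6 Initialization at the Threshold

The main ingredient is a geometric fact about two separated sets.

**Lemma 4.** *Let $C$ be above the threshold. Let $a$ and $b$ be $(C-12)$-separated sets of $k$ points, and put $n=|b\setminus a|$. Then*
$$\sum_{y\in b\setminus a}\ \sum_{\substack{u\in a\\ \|u-y\|\ge\epsilon C/10}}e^{-(\|u-y\|-12)^2/8}$$
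*is at most $n$ times a negligible quantity.*

*Proof.* Put $D=C-12$ and $t=\lceil2/\epsilon\rceil$. Any $s$ points that are $D$-separated have mean squared distance at least $(1-1/s)D^2/2$ from their centroid. The mean squared distance between two sets is at least the sum of these quantities for the two sets. So between any $s$ points of $a$ and any $t$ points of $b$, it is at least
$$R_s^2:=\Big(1-\frac1{2s}-\frac1{2t}\Big)D^2 .$$
The bipartite graph of pairs at distance less than $R_s$ therefore contains no $K_{s,t}$.

The Kővári–Sós–Turán theorem [12] states that a $K_{s,t}$-free bipartite graph with $n$ vertices on each side has at most $(t-1)^{1/s}n^{2-1/s}+(s-1)n$ edges. A pair in our sum with $u\in a\cap b$ has distance at least $D$, and $|a\setminus b|=n$. Thus, for $1\le s\le t$, at most $2tn\,k^{1-1/s}$ pairs in the sum have distance less than $R_s$. We now split the sum by distance.

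*Distance below $R_1$.* There are at most $2tn$ such pairs. Each term is negligible because its distance is at least $\epsilon C/10$.

*Distance in $[R_{s-1},R_s)$, where $2\le s\le t$.* Since $\frac1{2(s-1)}\le\frac1s$, we have $R_{s-1}^2\ge(1-\frac1s)(1-\frac1t)D^2$. For large $C$ this gives $(R_{s-1}-12)^2\ge(1-\frac1s)(1-\epsilon)C^2$. By (3), these pairs contribute at most
$$2tn\big(ke^{-(1-\epsilon)C^2/8}\big)^{1-1/s}\le2tn\,e^{-\epsilon C^2/32}.$$

*Distance at least $R_t$.* There are at most $nk$ such pairs, and $(R_t-12)^2\ge(1-\epsilon)C^2$. By (3), they contribute at most $ne^{-\epsilon C^2/16}$. ∎

We also use the relative Vapnik–Chervonenkis inequalities [13, Theorem 5.1]. Suppose a class of sets cuts out at most $\Pi$ subsets of any $2M$ points. Then, with probability at least $1-\delta$, every set $A$ in the class satisfies
$$\hat S(A)\le2S(A)+\zeta,\qquad S(A)\le2\hat S(A)+\zeta,\qquad\text{where }\zeta=4k\ln(8\Pi/\delta)/M. \tag{8}$$

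*Proof of Theorem 5.* Call a mean *missed* if no current center is within distance $6$ of it. We show that if a round starts with at most $m$ missed means, it ends with at most $\lfloor m/2\rfloor$. Condition on the earlier rounds. We apply (8) to each batch with $\delta=(dk)^{-12}$, which gives the stated total failure probability.

*Sampling error.* Two members of $\mathcal F$ differ in at most $2m$ positions. A nonempty set $A(a,b)$ is therefore specified by $m$ positions of $\nu$, the $m$ points placed there, and $2m$ further points, with repetitions allowed.

Each comparison $\|x-y\|^2\le\|x-u\|^2$ is affine in the lifted variables $(y,\|y\|^2)$ and $(u,\|u\|^2)$. On $2M$ points there are at most $4Mmk$ comparisons, in $3m(d+1)$ variables. By Sauer's lemma,
$$\Pi\le1+k^m(4Mmk+1)^{3m(d+1)}.$$
Thus $\ln\Pi=O(md\ln M)$, and (8) holds for the vote with $\zeta\le m/1000$.

*A good candidate exists.* Keep one nearby center for each mean that is not missed, and overwrite the other positions with the missed means. This gives a list $w\in\mathcal F$, which we label so that $\|w_j-\mu_j\|\le6$. For every $b\in\mathcal F$, inequality (2) and Lemma 4 give
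$$S(A(w,b))\le\sum_{y\in b\text{ new to }w}\ \sum_je^{-(\|y-w_j\|-12)^2/8}\le m/1000 .$$
By (8), the winner $a$ of the vote has $\hat S(A(a,w))\le3m/1000$, and hence $S(A(a,w))\le7m/1000$.

*The winner omits few clusters.* Let $J$ be the set of $j$ for which $w_j$ is new to $a$. If $j\in J$ and $x\notin A(a,w)$, then some center of $a$ is closer to $x$ than $w_j$ is. Applying (2) and Lemma 4 again,
$$\sum_{j\in J}P_j\big(A(a,w)^c\big)\le\sum_{j\in J}\sum_{u\in a}e^{-(\|u-w_j\|-12)^2/8}\le m/1000 .$$
Adding the last two bounds gives $|J|\le8m/1000$.

*Recentering.* Each $j\notin J$ has its own center of $a$ within $\epsilon C/10+6$ of $\mu_j$. Let $V_j$ be its cell. Since $a$ is $(C-12)$-separated, (2) shows that $P_j$ gives mass at most $e^{-(1-\epsilon)C^2/8}$ to each other cell. By (3), both $P_j(V_j^c)$ and $\sum_{l\notin J,\,l\ne j}P_l(V_j)$ are negligible.

At most $m/10$ cells receive mass more than $0.1$ from the components in $J$. For every other $j\notin J$ and every half-space $H$,
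$$P_j(H)-0.001\le S(V_j\cap H)\le P_j(H)+0.101 .$$
The cells are fixed before the second batch is read. So (8) holds for all the sets $V_j\cap H$ with $\zeta\le0.001$.

Since $e^{-9/2}<0.012$, the point $c=\mu_j$ has empirical mass at most $0.227$ in every test of Step 3, and passes. If $\|c-\mu_j\|>6$, take $u$ pointing from $c$ to $\mu_j$. The tested set then has $S$-mass at least $0.987$ and empirical mass at least $0.49$, so $c$ fails. The new center is thus within $6$ of $\mu_j$.

At most $|J|+m/10<m/2$ means are missed after the round. When $m$ reaches $0$, none is missed. ∎

## 7 Offline k-means

The analysis in [1] uses offline $k$-means as its benchmark. We first show that the exponent in our approximation error is correct for Lloyd's algorithm even on spherical data. The fixed point below is an instance of the Voronoi means of [9].

**Proposition 6.** *Let $C\ge4\sqrt{\ln k}$ and $R=C/\sqrt2$. On the spherical mixture with means $Re_1,\dots,Re_k$, population Lloyd's algorithm started at the true means stops after one step, with total squared error $\Omega(k^3C^{-4}e^{-C^2/4})$.*

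*Proof.* The $i$th cell is the set where $x_i$ is the largest of $x_1,\dots,x_k$. By symmetry its centroid is $\alpha e_i+\alpha'\sum_{j\ne i}e_j$ with $\alpha>\alpha'$, so the cells do not change. Also $\alpha=\mathbb E\max(R+z_1,z_2,\dots,z_k)$.

For $u\ge R/2$ we have $k\bar\Phi(u)\le1$, and so $\Pr[\max_{j\ge2}z_j>u]\ge\frac{k-1}2\bar\Phi(u)$. Every center therefore moves by at least
$$\alpha-R\ge\frac{k-1}2\int_{R/2}^\infty\bar\Phi(R-u)\bar\Phi(u)\,du=\frac{k-1}4\,\mathbb E(z_2-z_1-R)_+=\Omega(q/C^2).\qquad∎$$

For general components, the global optimum needs a factor $\sqrt2$ more separation than Theorem 3. The proof is in Appendix C.

**Theorem 7 (Exact $k$-means).**

*(a) If $\sqrt{16\ln k}\le(1-\epsilon)C$, then on every $C$-separated mixture, every minimizer of $W$ has error at most $6Cq$.*

*(b) If $C=(1-\epsilon)\sqrt{16\ln k}$ and $d\ge k$, there is a $C$-separated mixture of Gaussians with covariances at most $I$ on which every minimizer of $W$ has error at least $\epsilon C/15$.*

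## 8 Conclusions

Given good seeds, streaming $k$-means works down to separation $\sqrt{8\ln k}$ and has limiting error $O(kCe^{-C^2/8}\sigma)$. No algorithm for sub-Gaussian mixtures improves the constant in the first bound or the order of the second. Suitable seeds can be found from $\tilde O(dk)$ samples at the same separation.

Our initialization is neither fast nor small in memory, and we do not determine what efficient initialization can achieve at this constant. For spherical Gaussians below the threshold we prove a polynomial loss in sample size, but not its exact exponent.

## A Proofs from Section 4

*Proof of Theorem 1(c).* Put $\alpha=\epsilon C/8$ and $\delta=\epsilon^2/1000$. Take the spherical mixture with means $\mu_0=0$ and $\mu_j=\alpha e_0+Ce_j$ for $1\le j<k$. Suppose that $\nu_j=\mu_j+\omega_j$ with $\|\omega_j\|\le\delta C$ for all $j\ge0$. For $j\ge1$,
$$\tfrac12\big(\|x-\nu_0\|^2-\|x-\nu_j\|^2\big)=\alpha x_0+Cx_j-\tfrac12(\alpha^2+C^2)+\Delta_j(x), \tag{9}$$
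where
$$\Delta_j(x)=\langle x,\omega_j-\omega_0\rangle-\langle\mu_j,\omega_j\rangle-\tfrac12(\|\omega_j\|^2-\|\omega_0\|^2).$$
Under each component, $\Delta_j$ is Gaussian with mean at most $4\delta C^2$ in absolute value and standard deviation at most $2\delta C$.

Let $G$ be the set where $|\Delta_j|\le\epsilon C^2/16$ for all $j$ and $\max_{1\le j<k}x_j\ge(1+\epsilon/2)C/2$. Violating one of the first conditions takes at least $29C/\epsilon$ standard deviations. Together with (5) and $k\le e^{C^2/2}$, this gives $P_i(G^c)\le e^{-400C^2/\epsilon^2}$ for every $i$.

On $G\cap V_0$, the expression (9) is nonpositive for the $j$ that maximizes $x_j$. Hence
$$\alpha x_0\le-\epsilon C^2/4+\alpha^2/2+\epsilon C^2/16\le-\epsilon C^2/8,$$
so $x_0\le-C$.

Conversely, (9) shows that $V_0$ contains every $x\in G$ with $x_0\le-8C/\epsilon$ and $\max_{1\le j<k}x_j\le C$. Under $P_0$ these last two events are independent, and the second has probability at least $\frac12$. Thus
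$$S(G\cap V_0)\ge\tfrac12\bar\Phi(8C/\epsilon)-P_0(G^c)\ge g:=e^{-33C^2/\epsilon^2}.$$
Bounding the integral over $G^c$ by Cauchy–Schwarz, we obtain
$$\langle F_0(\nu),e_0\rangle\le-(1-\delta)Cg+kCe^{-200C^2/\epsilon^2}\le-g .$$
So $\sum_i\|F_i(\nu)\|^2\ge g^2$ whenever $\operatorname{err}(\nu)\le\delta C$. No such list is a fixed point.

A streaming step moves $\nu_i$ by $\eta F_i/k$ in expectation, and its expected total squared movement is $\eta^2W/k$. By (1),
$$\mathbb E[W(\nu^{t+1})\mid\nu^t]\le(1+\eta^2)W(\nu^t)-\frac{2\eta}k\sum_i\|F_i(\nu^t)\|^2 .$$
Divide by $(1+\eta^2)^{t+1}$, take expectations and sum over $t$. This gives
$$\frac1N\sum_{t<N}\Pr[\operatorname{err}(\nu^t)\le\delta C]\le\frac{k\,e^{N\eta^2}W(\nu^0)}{2\eta Ng^2}.$$
The right side tends to $0$, since $N\eta\to\infty$ and $N\eta^2\to0$. ∎

## B Complete Details: The Noise in the Streaming Updates

*Proof of Lemma 3.* Fix $i$, a unit vector $u$, and a list $\nu$ with $r=\max_j\|\nu_j-\mu_j\|\le\epsilon C/4$. Put $Y=1[x\in V_i]\langle u,x-\nu_i\rangle$ and let $L\ge1+r$.

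Under $P_i$ we have $\mathbb Ee^{|Y|/L}\le2e^{3/2}<9$. For $j\ne i$, put $\theta=C_{ij}/2-r$. As in (2), there is a unit vector $v$ with $1[x\in V_i]\le e^{\theta(\langle v,x-\mu_j\rangle-\theta)}$. Hence
$$\mathbb E_{P_j}\big[e^{|Y|/L}-1\big]\le2e^{C_{ij}+r}e^{-\theta^2+(\theta+1)^2/2}=2e^{(3C_{ij}+1-\theta^2)/2}.$$
This decreases in $C_{ij}$, and its sum over $j\ne i$ is negligible by (3). So $\mathbb E[e^{|Y|/L}-1]\le10/k$ under $S/k$.

For $|\lambda|L\le1$ we have $e^{\lambda Y}-1-\lambda Y\le\lambda^2L^2(e^{|Y|/L}-1)$. Therefore
$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{10\lambda^2L^2/k}. \tag{10}$$

Now fix $t$ and consider
$$Z=\sum_{s\le\min(t,T)}c_s\langle u,\xi_i^s\rangle,\qquad c_s=\frac{\eta(1-h)^{t-s}}{1+\rho_t}.$$
The event $s\le T$ is determined before step $s$. On this event, (10) applies conditionally with $L_s=2(1+\rho_{s-1})$.

Since $1-h\le(1-h/2)^2$, we have $c_sL_s\le4\eta(1-h/2)^{t-s}$, and so $\sum_s(c_sL_s)^2\le32\eta k$. It follows that $\mathbb Ee^{\lambda Z}\le e^{320\eta\lambda^2}$ for $|\lambda|\le1/(4\eta)$. For $\gamma\le1$, taking $\lambda=\gamma/(1280\eta)$ gives
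$$\Pr[Z>\gamma/2]\le e^{-\gamma^2/(5120\eta)}.$$
Take a union bound over $i$, $t$ and a $\frac12$-net of the unit sphere of size at most $5^d$. Since $k\le N$, a large constant multiple of $\sqrt{\eta(d+\ln N)}$ serves as $\gamma$. The hypothesis on $N$ makes it at most $\frac1{10}$. ∎

## C Complete Details: Exact k-means

*Proof of Theorem 7(a).* Let $\nu$ be a minimizer and put $\alpha_j=\sum_le^{-\|\nu_l-\mu_j\|^2/8}$. Sub-Gaussianity gives
$$\mathbb E_{P_j}\exp\big(\tfrac14(\|x-\mu_j\|^2-\|x-\nu_l\|^2)\big)\le e^{-\|\nu_l-\mu_j\|^2/8}.$$
Bounding the maximum over $l$ by a sum and applying Jensen's inequality, we get
$$0\le\tfrac14\big(W(\mu)-W(\nu)\big)\le\sum_j\ln\alpha_j. \tag{11}$$

Put $\Gamma(y)=\sum_je^{-\|y-\mu_j\|^2/8}$. If $y$ is within distance $1$ of a mean, then $\Gamma(y)\le1+ke^{-(C-1)^2/8}$.

Otherwise the nearest mean contributes at most $e^{-1/8}$, and all the others are at least $C/2$ from $y$. By the centroid bound in the proof of Lemma 4, at most $1/\epsilon$ means have squared distance at most $(1-\epsilon)C^2/2$ from $y$. The remaining means contribute at most $ke^{-(1-\epsilon)C^2/16}$, which is negligible. Hence $\Gamma(y)\le0.9$ in this case.

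Suppose that $n$ centers of $\nu$ are farther than $1$ from every mean. By (11),
$$0\le\sum_j(\alpha_j-1-\ln\alpha_j)\le\sum_l\Gamma(\nu_l)-k\le k^2e^{-(C-1)^2/8}-n/10 .$$
The term $k^2e^{-(C-1)^2/8}$ is negligible. So $n=0$, and every $\alpha_j$ is at least $\frac12$.

A mean with no center within distance $1$ would now have $\alpha_j\le ke^{-(C-1)^2/8}<\frac12$. Thus $r=\operatorname{err}(\nu)\le1$. Since $\nu$ is a fixed point, Lemma 2 gives $r\le r/4+4Cq$, and so $r\le6Cq$. ∎

*Proof of Theorem 7(b).* Put $R=C/\sqrt2$ and $\delta=\epsilon/10\le\frac1{20}$. Let $P_j$ be the law of $(R+z)e_j$ with $z\sim\mathcal N(0,1)$. Suppose that $\|\nu_j-Re_j\|\le\delta R$ for all $j$. We show that moving $\nu_1$ to the origin lowers $W$.

For $x=se_j$ with $j\ne1$ and $|s|\le9R$,
$$\|x-\nu_1\|^2-\|x\|^2\ge(1-\delta)^2R^2-18\delta R^2>0 .$$
So the cost can rise only on $P_1$ and on points with $|s|>9R$, and it rises by at most $\|x\|^2$ at each point. Since $R^2\ge2\ln k$, the total increase is at most $R^2+2$.

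A point $se_j$ with $j\ne1$ and $0\le s\le(\frac12-\delta)R$ was at distance at least $R/2$ from every old center. Its cost therefore falls by at least $1$. These points have total mass
$$(k-1)\Pr\big[-R\le z\le-(\tfrac12+\delta)R\big]=k^{1-(1-\epsilon)^2(1+2\delta)^2-o(1)}\ge k^\epsilon,$$
which exceeds $R^2+2$. Every minimizer thus has error greater than $\delta R\ge\epsilon C/15$. ∎
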